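# Induced matchings in the demand graph and polynomial time approximation of the multicut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial time algorithm for the undirected multicut problem with expected approximation ratio $O(t^2)$, where $t$ is the size of a largest induced matching in the demand graph. The degree of the polynomial is an absolute constant. Earlier guarantees either depend on parameters that can be arbitrarily large when $t=1$, such as the independence number, or require time $k^{O(t)}$ for $k$ terminals. For bipartite demand graphs we also obtain a polynomial size linear relaxation with gap $O(t^2)$. Assuming the Unique Games Conjecture and $NP\not\subseteq BPP$, a demand graph parameter that is monotone under induced subgraphs controls the polynomial time approximability of multicut if and only if it bounds $t$. Under the same assumptions, the best ratio for $t=1$ is exactly 2.

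## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge weights $c\ge 0$, and let $H$ be a *demand graph* on $k$ terminals $V(H)\subseteq V$, with at least one edge. A *multicut* is a set of edges whose deletion leaves no path between two terminals adjacent in $H$. We write $IZ_M$ for the minimum weight of a multicut. Equivalently, we seek a cheapest partition of $V$ such that the terminals of each part are independent in $H$.

Garg, Vazirani and Yannakakis [9] gave an $O(\log k)$ approximation algorithm. Chawla et al. [5] showed that every constant ratio is $NP$-hard under the Unique Games Conjecture (UGC), a proof of which has recently been announced [14]. On the other hand, constant ratios are available when $H$ is complete, which is the multiway cut problem. This raises the question of which feature of $H$ makes the problem hard.

Bertsimas, Teo and Vohra [3] obtained a bound that depends on the structure of $H$ and not on its size. Their ratio is at most $2\alpha(H)$, where $\alpha(H)$ is the independence number. Steurer and Vishnoi [15] obtained a ratio logarithmic in $\min_S\max_I|S\cap I|$, where $S$ ranges over the vertex covers and $I$ over the independent sets of $H$.

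Both parameters are at least $t(H)$, the number of edges in a largest induced matching of $H$, and both are unbounded on graphs with $t(H)=1$. Chekuri and Madan [6] reduced multicut to uniform metric labeling, with one label for each maximal independent set of $H$. This gives ratio 2, but takes time $k^{O(t(H))}$ times a polynomial. To our knowledge, no ratio depending only on $t(H)$ was known in polynomial time, or even in time $f(t(H))$ times a fixed polynomial.

Our main result (Theorem 10) is a randomized polynomial time algorithm with expected ratio $O(t(H)^2)$ for all $G$ and $H$. It improves on $O(\log k)$ whenever $t(H)=o(\sqrt{\log k})$. The paper is organized as follows.

1. In Section 2, we modify the formulation of [3] to obtain a polynomial size relaxation whose gap is $O(t(H)^2)$ for bipartite $H$. We also show that the original formulation can have gap $\Omega(\log k)$ on general demand graphs with $t(H)=1$. The later sections do not depend on this one.

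2. In Section 3, we prove a structural theorem for graphs with no induced matching of more than $t$ edges. A maximal independent set that is well covered by $m$ given independent sets, in a precise sense, is a union of their pairwise intersections. There are only $m^{O(t)}$ such sets, however large the graph is.

3. In Section 4, we use this theorem to construct a small family of sets that contain all independent sets. Each member is either independent or contains far fewer induced matchings, in a weighted count. A small set of terminals has to be postponed.

4. In Section 5, we obtain the main result by solving $O(t^2)$ successive rounds of labeling problems over such families. Assuming the UGC, we then show that $t(H)$ is the right parameter and that the ratio 2 of [6] is optimal already for $t(H)=1$. The latter settles the approximability of undirected triangle-cast, which is part of Question 1 of [6].

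Section 6 lists the questions that remain open.

Adjacency and independence refer to the demand graph unless stated otherwise. The set $N(U)$ consists of all vertices with a neighbor in $U$. Two edges are *linked* if an end of one is adjacent to an end of the other. In particular, equal edges and edges sharing an end are linked. An induced matching is a set of pairwise unlinked edges.

## 2 A polynomial size formulation and its randomized rounding

Formulation $(M2)$ of [3] records at each vertex all the terminals of its component. We record only enough of them to determine which terminals the component must avoid.

Let $s=s(H)$ be the largest number for which there are terminals $a_1,\dots,a_s,b_1,\dots,b_s$ with $a_i$ adjacent to $b_j$ exactly when $i=j$. If $H$ is bipartite, the edges $a_ib_i$ with $a_i$ on a given side form an induced matching. Hence $s\le 2t(H)$ in that case.

Call $j\in R$ *essential* in $R\subseteq V(H)$ if $N(R\setminus\{j\})\ne N(R)$. An essential vertex has a neighbor adjacent to no other vertex of $R$, so $R$ has at most $s$ essential vertices. Consequently, a minimal subset of $R$ with neighborhood $N(R)$ has at most $s$ elements. This suggests the following linear program, with a variable $y^j(u)$ for each $j\in V(H)$ and $u\in V$:

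$$
\begin{aligned}
(M3)\quad Z_{M3}=\min\ &\sum_{(u,v)\in E}c(u,v)x(u,v)\\
\text{subject to}\quad
&2s\,x(u,v)\ge\sum_j|y^j(u)-y^j(v)|; && (u,v)\in E\\
&\sum_{j\in N(b)}y^j(a)\ge 1; && b\in V(H),\ a\in N(b)\\
&y^j(b)=0; && b\in V(H),\ j\in N(b)\\
&y\ge 0.
\end{aligned}
$$

**Theorem 1** *For every $H$, $Z_{M3}\le IZ_M\le 12s(H)^2Z_{M3}$. In particular, $IZ_M\le 48t(H)^2Z_{M3}$ when $H$ is bipartite.*

**Proof :** For each component $S$ left by an optimal multicut, choose at most $s$ of its terminals with neighborhood $N(S\cap V(H))$. Let $y(u)$ be their incidence vector, for all $u\in S$. Together with the incidence vector $x$ of the multicut, this is feasible. So $Z_{M3}\le IZ_M$.

For the other inequality we round an optimal solution $(x,y)$. As in [3, 4, 11], all vertices use the same random numbers. For $R\subseteq V(H)$ put

$$h_u(R)=\max\Big\{\sum_{j\in N(b)}y^j(u):\ b\in V(H)\setminus N(R)\Big\},$$

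where an empty maximum is 0. A *trial* draws $\theta$ uniformly from $[0,1]$ and, independently for each terminal $j$, an exponential variable $\xi_j$ of rate $2s$. Let $R(u)=\{j:\xi_j<y^j(u)\}$. Vertex $u$ *accepts* the trial if $h_u(R(u))<\theta$. We run independent trials, and label $u$ by the index of the first trial it accepts together with its set $R(u)$ in that trial. We cut the edges whose ends have different labels.

Suppose that adjacent terminals $a,b$ get the same label, with set $R$. Since $R=R(b)$ misses $N(b)$, we have $b\notin N(R)$. Then $h_a(R)\ge1$, so $a$ did not accept. Thus the result is a multicut.

We bound the rejection probability by a leave-one-out argument, in the manner of [10]. Fix $u$ and write $R=R(u)$. The event $N(j)\not\subseteq N(R\setminus\{j\})$ is independent of $\xi_j$. Splitting it according to whether $j\in R$ gives

$$P\{j\text{ is essential in }R\}=\big(e^{2sy^j(u)}-1\big)\,P\{N(j)\not\subseteq N(R)\}.$$

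Summing over $j$ and using $e^z-1\ge z$,

$$s\ \ge\ 2s\,\mathbb E\Big[\sum_{j:\,N(j)\not\subseteq N(R)}y^j(u)\Big]\ \ge\ 2s\,\mathbb E[h_u(R)].$$

Hence $u$ rejects a trial with probability at most $\mathbb E[h_u(R)]\le 1/2$.

Let $(u,v)\in E$ and $\Delta=\sum_j|y^j(u)-y^j(v)|$. In one trial, $R(u)\ne R(v)$ with probability at most $2s\Delta$. If both sets equal $R$, then $|h_u(R)-h_v(R)|\le\Delta$, so exactly one of $u,v$ accepts with probability at most $\Delta$. The edge is cut only if one of these events occurs no later than the first trial that $u$ accepts. The probability of this is at most

$$\sum_{i\ge0}2^{-i}(2s+1)\Delta\le 12s^2x(u,v).\qquad\square$$

### 2.1 Comparison with the earlier formulation

After its product variables are eliminated, $(M2)$ has the same objective as $(M3)$, variables in $[0,1]$, and the constraints

$$2\alpha(H)x(u,v)\ge\sum_j|y^j(u)-y^j(v)|,\qquad x(u,v)\ge|y^j(u)-y^j(v)|,$$

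$$\sum_jy^j(u)\le\alpha(H),\qquad y^j(j)=1,\qquad y^j(b)=0\ \text{ for } b\in N(j).$$

It is at least as strong as the classical flow relaxation [3].

**Theorem 2** *There are instances with arbitrarily large $k$ such that $t(H)=1$, $s(H)\le2$ and $IZ_M=\Omega(\log k)\,Z_{M2}$.*

**Proof :** Let $G$ be a connected cubic graph on $k$ vertices with girth $g=\Omega(\log k)$ [8]. Give it unit weights, let $d$ be its distance function, and put $\rho=\lfloor g/25\rfloor$. Every vertex is a terminal, and $u,v$ are adjacent in $H$ when $d(u,v)>2\rho$.

A ball of radius $6\rho$ induces a tree, in which distances agree with $d$. Inside such a ball we therefore have the four point inequality

$$d(a,b)+d(a',b')\le\max\{d(a,a')+d(b,b'),\ d(a,b')+d(b,a')\}.$$

Two unlinked edges $ab,a'b'$ of $H$ would lie in such a ball and violate this inequality. So $t(H)=1$.

If $s(H)\ge3$, the six terminals $a_i,b_i$, $i\le 3$, lie within distance $6\rho$ of $a_1$. Number them so that $d(a_1,a_2)$ is the largest distance among the $a_i$. The inequality gives $d(a_3,b_3)+d(a_1,a_2)\le2\rho+d(a_1,a_2)$, which contradicts the adjacency of $a_3$ and $b_3$.

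Every component left by a multicut lies in a ball of radius $2\rho$, so it is a tree. Hence $IZ_M\ge k/2$.

Now set $x=1/\rho$ and $y^j(u)=\max\{0,1-d(j,u)/\rho\}$. The support of $y(u)$ is independent in $H$, so it has at most $\alpha(H)$ elements. Each coordinate changes by at most $1/\rho$ along an edge of $G$. Thus $(x,y)$ is feasible for $(M2)$, and $Z_{M2}\le 3k/(2\rho)$. □

**Remark:** For general $H$, no function of $t(H)$ bounds $s(H)$. A clique with one pendant edge at each vertex has $t(H)=1$ and $s(H)\ge k/2$. The general case therefore needs a different argument.

## 3 Maximal independent sets in graphs without large induced matchings

In this section $t\ge1$ is an integer, $F$ is a graph with $t(F)\le t$, and $J_1,\dots,J_m$ are independent sets of $F$, with $m\ge2$. Adjacency refers to $F$. A set is *covered* if it is contained in some $J_i$. A *cell of order $r$* is an intersection of $r$ of the sets $J_i$, with repetitions allowed.

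**Lemma 3** *Let $I$ be a maximal independent set of $F$ and let $1\le\ell\le t$. Suppose that every set of at most $\ell+1$ vertices of $I$ is covered. Then each $v\in I$ belongs to a cell of order $1+\lceil t/\ell\rceil$ that is contained in $I$.*

**Proof :** Choose $i_0$ with $v\in J_{i_0}$. By maximality, $J_{i_0}\setminus I\subseteq N(I)$. Let $R\subseteq I$ be minimal with $J_{i_0}\setminus I\subseteq N(R)$. Each $a\in R$ has a neighbor $b_a\in J_{i_0}\setminus I$ that is adjacent to no other vertex of $R$. Since $I$ and $J_{i_0}$ are independent, the edges $ab_a$ form an induced matching. So $|R|\le t$.

Split $R$ into $r=\lceil t/\ell\rceil$ groups of at most $\ell$ vertices, some possibly empty. Each group together with $v$ is covered, say by $J_{i_1},\dots,J_{i_r}$ respectively. The cell $J_{i_0}\cap\dots\cap J_{i_r}$ contains $v$.

Suppose that this cell contains some $b\notin I$. Then $b\in J_{i_0}\setminus I$, so $b$ has a neighbor $a\in R$. The independent set covering the group of $a$ contains both $a$ and $b$, a contradiction. □

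With $\ell=1$ the lemma produces cells of order $t+1$, and these are too numerous for our bound. However, the conclusion can be fed back into the hypothesis, because covering a union of cells covers more vertices at once.

Define a *probe* to be either a set of one or two vertices, or a union of cells whose orders add up to at most $9t$. By repeating indices we may take the sum to be exactly $9t$. So there are at most $|V(F)|^2+(2m)^{9t}$ probes.

**Theorem 4** *Let $I$ be a maximal independent set of $F$. Suppose that for every probe $U\subseteq I$, every set of at most $t+1$ vertices of $U$ is covered. Then $I$ is a union of cells of order 2.*

**Proof :** We show by induction on $\ell=1,\dots,t$ that every set of at most $\ell+1$ vertices of $I$ is covered. For $\ell=1$ this holds because sets of one or two vertices are probes.

Assume the claim for some $\ell<t$, and let $B\subseteq I$ have $\ell+2$ vertices. Lemma 3 gives, for each vertex of $B$, a cell that contains it and lies in $I$. The orders of these cells add up to

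$$(\ell+2)\big(1+\lceil t/\ell\rceil\big)\le 3\ell\cdot\frac{3t}{\ell}=9t.$$

Their union is therefore a probe $U$ with $B\subseteq U\subseteq I$. Since $|B|\le t+1$, the set $B$ is covered. This completes the induction.

Lemma 3 with $\ell=t$ now gives the result. □

We use the following theorem of Balas and Yu [2], in the form stated in [6]. A graph on $n\ge 2$ vertices with no induced matching of $t+1$ edges has $n^{O(t)}$ maximal independent sets, and they can be listed in time $n^{O(t)}$.

**Lemma 5** *In time $m^{O(t)}$ times a polynomial in $|V(F)|$, one can list $m^{O(t)}$ independent sets of $F$ that include every maximal independent set which is a union of cells of order 2.*

**Proof :** Form a graph $\hat F$ on the $m^2$ pairs $(i,j)$. Join two pairs when $F$ has an edge between the corresponding cells. There are no loops, since cells are independent.

Given an induced matching of $\hat F$, choose a witnessing edge of $F$ for each of its edges. The chosen edges are pairwise unlinked, so $t(\hat F)\le t$.

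List the maximal independent sets of $\hat F$, and for each output the union of its cells. These unions are independent in $F$. Now let $I$ be a maximal independent set that is a union of cells of order 2. The pairs whose cells lie in $I$ are independent in $\hat F$, so some output set contains $I$. By maximality it equals $I$. □

## 4 A randomized procedure for covering the independent sets

In this section $H$ is a graph with at least one edge, and $t,q$ are integers such that

$$t(H)\le t,\qquad |V(H)|\le q^t,\qquad q\ge\max\{q_0,2^t\},\tag{1}$$

where $q_0$ is a sufficiently large absolute constant. Our aim is to cover the independent sets by $q^{O(t)}$ simpler sets. Coverings of this kind, now called containers, go back to Kleitman and Winston [12]. Containers of quasi-polynomial number for graphs without large induced packings appear in [13].

### 4.1 A weighted count of induced matchings

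Let $\pi(v)=\deg(v)/(2|E(H)|)$, and let $\lambda=q^{10}$. An *ordered matching* is a sequence $M=(a_1,b_1,\dots,a_r,b_r)$, with $r\ge0$, in which the $a_ib_i$ are pairwise unlinked edges. Its weight is

$$w(M)=\lambda^r\prod_{i=1}^r\pi(a_i)\pi(b_i).$$

For $A\subseteq V(H)$, let $\Phi(A)$ be the total weight of the ordered matchings with all vertices in $A$. The function $\Phi$ is monotone. The empty sequence has weight 1, so

$$1\le\Phi(A)\le\Lambda:=\sum_{r=0}^t\lambda^r<q^{11t}.\tag{2}$$

Fix $A$. A *sample* is the set $Y=A\setminus N(V(M))$, where $M$ is an ordered matching in $A$ chosen with probability $w(M)/\Phi(A)$.

Samples can be drawn without computing $\Phi$. Choose $r\in\{0,\dots,t\}$ with probability $\lambda^r/\Lambda$, draw $2r$ vertices independently from $\pi$, and repeat until they form an ordered matching in $A$. Each try succeeds with probability at least $1/\Lambda$. So $q\Lambda=q^{O(t)}$ tries suffice, except with probability at most $e^{-q}$.

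Samples have two useful properties. First, for $U\subseteq A$, we have $U\subseteq Y$ exactly when $M$ lies in $A\setminus N(U)$. Hence

$$p(U):=P\{U\subseteq Y\}=\frac{\Phi(A\setminus N(U))}{\Phi(A)}.\tag{3}$$

Second, samples are nearly independent. Let $\epsilon(Y)=\sum\pi(a)\pi(b)$, summed over the ordered pairs $(a,b)$ of adjacent vertices of $Y$. Appending such a pair to $M$ gives a nonempty ordered matching in $A$, and each of those arises exactly once. Therefore

$$\lambda\,\mathbb E[\epsilon(Y)]=\frac{\Phi(A)-1}{\Phi(A)}\le1.\tag{4}$$

**Lemma 6** *For every $Y\subseteq V(H)$ one can find in polynomial time a vertex cover $C(Y)$ of $H[Y]$ with $\pi(C(Y))\le2t\sqrt{\epsilon(Y)}$.*

**Proof :** Go through the edges of $H[Y]$ once. Give each edge the largest value $f_e\ge0$ compatible with the constraints $\sum_{e\ni v}f_e\le\pi(v)$. The vertices of $Y$ with tight constraints form a vertex cover $C(Y)$, and $\pi(C(Y))\le2\sigma$, where $\sigma=\sum_ef_e$.

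Suppose $\sigma>0$, and draw edges independently with probabilities $f_e/\sigma$. Among any $t+1$ draws, two are linked. So two draws are linked with probability at least $1/\binom{t+1}{2}\ge1/t^2$. Summing over the ordered adjacent pairs $(a,b)$ in $Y$,

$$\frac{\sigma^2}{t^2}\le\sum_{(e,e')\text{ linked}}f_ef_{e'}\le\sum_{(a,b)}\Big(\sum_{e\ni a}f_e\Big)\Big(\sum_{e'\ni b}f_{e'}\Big)\le\epsilon(Y).\qquad\square$$

### 4.2 The procedure

**Covering procedure for a set $A$**

1. Draw $m=q^2$ independent samples $Y_1,\dots,Y_m$, and let $C=\bigcup_iC(Y_i)$. If $\pi(C)>q^{-2}$, start this step again, making at most $q$ attempts.

2. Let $F=H[A\setminus C]$ and $J_i=Y_i\setminus C$. The $J_i$ are independent sets of $F$. Enumerate the probes that they define.

3. Draw $q^3$ new independent samples. Call a probe *rare* if the fraction of these samples that contain it is less than $1/(2q)$.

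4. Return $C$ and a family $\mathcal F$. It consists of the sets $(A\setminus C)\setminus N(U)$ for all rare probes $U$, together with the sets listed by Lemma 5.

The procedure stops with a failure if all attempts in Step 1 are unsuccessful, or if some sample needs more than $q\Lambda$ tries.

**Theorem 7** *Under (1), the procedure runs in time $q^{O(t)}$. With probability at least $1-e^{-q/10}$ it returns $C$ and $\mathcal F$ such that*

*(a) $\pi(C)\le q^{-2}$;*

*(b) every independent subset of $A\setminus C$ is contained in a member of $\mathcal F$;*

*(c) every $X\in\mathcal F$ is independent or satisfies $\Phi(X)\le\Phi(A)/q$.*

**Proof :** There are $q^{O(t)}$ probes, and the time bound follows from Lemma 5 and the sampling method above. For the probability bound, imagine that sampling is never cut short, and consider four bad events.

- Some sample needs more than $q\Lambda$ tries. This has probability at most $2q^3e^{-q}$.

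- All attempts in Step 1 are unsuccessful. In one attempt, Lemma 6, (4) and Jensen's inequality give $\mathbb E[\pi(C)]\le2tm\lambda^{-1/2}=2tq^{-3}$. By Markov's inequality the attempt fails with probability at most $2t/q\le1/2$. So this event has probability at most $2^{-q}$.

- In some attempt, a nonempty set $B\subseteq A$ with $|B|\le t+1$ and $p(B)\ge1/(4q)$ lies in no $Y_i$. This has probability at most $q\cdot q^{t(t+1)}e^{-q/4}$.

- For some probe $U$, the fraction observed in Step 3 differs from $p(U)$ by more than $1/(4q)$. The probes are fixed before that step. By Hoeffding's inequality this has probability at most $q^{O(t)}e^{-q/8}$.

Since $t\le\log_2q$ and $q\ge q_0$, these bounds add up to at most $e^{-q/10}$. Assume that no bad event occurs. Then (a) holds.

A rare probe has $p(U)\le1/q$. So (c) follows from (3) and the monotonicity of $\Phi$.

For (b), it suffices to consider a maximal independent set $I$ of $F$. If $I$ contains a rare probe $U$, then $I\subseteq(A\setminus C)\setminus N(U)$, which is a member of $\mathcal F$. Otherwise every probe $U\subseteq I$ has $p(U)\ge1/(4q)$, and so does every subset $B$ of $U$. If $|B|\le t+1$, then $B$ lies in some $Y_i$. Since $B$ avoids $C$, it lies in $J_i$. By Theorem 4, $I$ is a union of cells of order 2, and by Lemma 5 it belongs to $\mathcal F$. □

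## 5 A polynomial time approximation algorithm for the multicut problem

In *uniform metric labeling*, each vertex of a weighted graph receives a label from a given finite set. One pays a given nonnegative assignment cost for each vertex, plus the weight of the edges whose ends have different labels. Kleinberg and Tardos [11] give a polynomial time 2-approximation algorithm. The next lemma is the reduction of [6], with arbitrary sets in place of maximal independent sets. Fix an optimal multicut $D^*$.

**Lemma 8** *Let $W\subseteq V$ and $A\subseteq W\cap V(H)$. Let $\mathcal F$ be a family such that every independent subset of $A$ lies in a member of $\mathcal F$. In time polynomial in the input and $|\mathcal F|$, one can partition $W$ so that the intersection of each part with $A$ lies in a member of $\mathcal F$. The edges of $G[W]$ that are cut have weight at most $2c(D^*\cap E(G[W]))$.*

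**Proof :** Use $\mathcal F$ as the label set on $G[W]$. A vertex of $A$ may receive only the labels that contain it, which we enforce by a prohibitive cost. All other assignments are free.

Each component of $G[W]-D^*$ meets $A$ in an independent set, so the whole component can receive one allowed label. Hence the optimal labeling costs at most $c(D^*\cap E(G[W]))$. Take the label classes of a 2-approximate labeling. □

The parts obtained need not resemble the components left by $D^*$. For this reason we measure progress by $\Phi$, which depends only on the terminals present in a part.

Let $t,q$ satisfy (1). The algorithm maintains a partition of $V$, initially $\{V\}$, and refines it in $2t$ phases. In each phase, the following is applied to every part $W_0$ that still contains a demand edge.

**One phase on a part $W_0$**

1. Let $H_0=H[W_0\cap V(H)]$. This graph also satisfies (1). Throughout the phase, $\pi$, $\Phi$ and the covering procedure refer to $H_0$. Declare all terminals of $W_0$ *active*.

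2. Perform $11t$ rounds. In a round, consider each current part $W\subseteq W_0$ whose set $A$ of active terminals is not independent. Run the covering procedure on $A$, and make the terminals of $C$ inactive. Then split $W$ by Lemma 8, applied to $A\setminus C$ and $\mathcal F$.

The output is the set of edges of $G$ between different final parts.

**Theorem 9** *Under (1), the algorithm runs in time $q^{O(t)}$ times a fixed polynomial in the input size. With probability at least $1-e^{-q/20}$, it returns a multicut of weight at most $44t^2\,IZ_M$.*

**Proof :** There are $22t^2$ rounds in all, each with at most $k$ calls to the covering procedure. This gives the time bound. All calls satisfy Theorem 7(a)–(c), except with probability at most $22t^2q^te^{-q/10}\le e^{-q/20}$. Assume that they do.

The parts split in one round are disjoint. By (b) and Lemma 8, a round cuts weight at most $2c(D^*)$. The total is at most $44t^2\,IZ_M$.

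To prove feasibility, consider a phase on $W_0$. By induction, using (a), (c) and (2), every part $W\subseteq W_0$ has two properties after $i$ rounds.

- Its inactive terminals have $\pi$-measure at most $iq^{-2}$.
- Its active set $A$ is independent or satisfies $\Phi(A)<q^{11t-i}$.

Since $\Phi\ge1$, every active set is independent after $11t$ rounds. At that point every demand edge inside $W$ has an inactive end. By the definition of $\pi$, the number of these edges is at most

$$2|E(H_0)|\cdot11tq^{-2}\le|E(H_0)|/q.$$

So each phase divides the largest number of demand edges in a part by at least $q$. After $2t$ phases this number is less than $k^2/q^{2t}\le1$, and the output is a multicut. □

**Theorem 10** *There is a randomized algorithm that, for every undirected graph $G$ with nonnegative edge weights and every demand graph $H$, returns a multicut of expected weight $O(t(H)^2)\,IZ_M$. Its running time is a fixed polynomial in the input size, and it does not need to know $t(H)$.*

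**Proof :** For each integer $t$ with $1\le t\le\sqrt{\log_2k}$, run the algorithm above with

$$q=\max\{q_0,\lceil k^{1/t}\rceil\}.$$

Then $q\ge2^t$, and $k\le q^t\le q_0^tk=k^{O(1)}$. So the time bound of Theorem 9 is a fixed polynomial. Abandon any run that exceeds this bound or does not produce a multicut. Also run the $O(\log k)$ algorithm of [9], and return the cheapest multicut found.

If $t(H)^2>\log_2k$, the algorithm of [9] already has ratio $O(t(H)^2)$. Otherwise the run with $t=t(H)$ satisfies (1), and the expected ratio is at most

$$44t^2+e^{-q/20}\,O(\log k).$$

The second term is $O(1)$, since $\log_2k\le t\log_2q\le(\log_2q)^2$. □

### 5.1 The choice of parameter and the case $t=1$

**Theorem 11** *Assume the UGC and $NP\not\subseteq BPP$. Let $\kappa$ be a graph parameter with nonnegative integer values that does not increase when vertices are deleted. Multicut has a randomized polynomial time algorithm with expected ratio bounded by a function of $\kappa(H)$ if and only if $t(H)$ is bounded by a function of $\kappa(H)$.*

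**Proof :** Sufficiency follows from Theorem 10. Conversely, suppose that $t$ is unbounded on the graphs with $\kappa=\kappa_0$. Then every matching has $\kappa\le\kappa_0$.

Any instance can be turned into an equivalent one whose demand graph is a matching. For this, give each demand edge its own two terminals, attached to its original ends by edges too heavy to cut. A ratio bounded in terms of $\kappa$ would thus be a constant ratio for all instances, contrary to [5]. □

In the *triangle-cast* problem, $H$ has vertices $a_1,\dots,a_n,b_1,\dots,b_n$, and its edges are the pairs $a_ib_j$ with $i\le j$. This graph has $t(H)=1$, so [6] gives ratio 2.

**Theorem 12** *Assuming the UGC, for every $\varepsilon>0$ it is $NP$-hard to approximate undirected triangle-cast within $2-\varepsilon$.*

**Proof :** Consider uniform metric labeling with labels $\{1,\dots,K\}$, in which each vertex $u$ may take any label of an interval $[l_u,r_u]$ at no cost, and no other label.

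Attach two new terminals $a_u,b_u$ to each $u$ by edges too heavy to cut, and make $a_ub_v$ a demand when $r_u<l_v$. A set of vertices carries no demand exactly when its intervals have a common point. So the two optima agree. Sorting the interval ends exhibits this demand graph as an induced subgraph of a triangle-cast graph, and the missing terminals can be added as isolated vertices of $G$.

It remains to prove hardness for interval labeling. We use the theorem of Ene, Vondrák and Wu [7] (see [6, Theorem 3.4]). It applies to minimization constraint problems over a fixed label set, with costs in $[0,1]\cup\{\infty\}$, that include the not-equal cost. Under the UGC, it is $NP$-hard to achieve any ratio below the gap of an instance for the basic linear relaxation. Here that relaxation gives each vertex a distribution on its interval, and charges each edge the total variation distance between its ends.

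Fix $r\ge2$ and $\delta>0$. The vertices of our instance are the $r$-subsets $S$ of $\{1,\dots,K\}$, with intervals $[\min S,\max S]$. Two subsets are joined when they share $r-1$ elements. Giving $S$ the uniform distribution on its elements charges $1/r$ to every edge.

We claim that for large $K$, every random feasible labeling $f$ cuts some edge with probability at least $2(1-r^2\delta)/(r+1)$. The minimax theorem then provides edge weights with gap at least $2r(1-r^2\delta)/(r+1)$, which can be made arbitrarily close to 2.

To prove the claim we use a Ramsey argument in the style of [1]. Color each set $B=\{z_0<\dots<z_r\}$ by the numbers $P\{f(B\setminus\{z_i\})<z_i\}$, $i=0,\dots,r$, rounded down to multiples of $\delta$. For large $K$, there is a set

$$X=\{z_0^-<z_0<z_0^+<\dots<z_r^-<z_r<z_r^+\}$$

all of whose $(r+1)$-subsets have the same color. Let $S\subseteq X$ have $r$ elements, and let $z<z'$ be points of $X$ strictly between two consecutive elements of $S$. Comparing the colors of $S\cup\{z\}$ and $S\cup\{z'\}$ gives $P\{z\le f(S)<z'\}\le\delta$.

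Now consider the $r+1$ subsets $S$ of size $r$ of $\{z_0,\dots,z_r\}$. With probability at least $1-r^2\delta$, each of their labels $f(S)$ lies in a window $[z_i^-,z_i^+)$ with $z_i\in S$. The windows are disjoint, and every $z_i$ is missing from one of these subsets. So the $r+1$ labels are not all equal, and at least $r$ of the $\binom{r+1}{2}$ edges among these subsets are cut. Averaging over these edges proves the claim. □

## 6 Concluding remarks

We have shown that the size of a largest induced matching in the demand graph bounds the approximation ratio of undirected multicut in randomized polynomial time. Under the assumptions of Theorem 11, this identifies all monotone parameters that can play the role that $\alpha(H)$ plays in [3].

We have not shown that the quadratic dependence on $t$ is optimal. When $H$ is a matching, [9] gives $O(\log t)$, and we do not know whether a logarithmic bound holds for every $H$. It is also open whether a constant ratio is possible in time $f(t)$ times a fixed polynomial. Finally, the algorithm for general $H$ solves a sequence of linear programs. It would be interesting to replace them by one polynomial size formulation, as Theorem 1 does for bipartite demand graphs.

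## References

[1] N. Alon, R. Livni, M. Malliaris and S. Moran, Private PAC learning implies finite Littlestone dimension, *51st Annual ACM STOC*, 2019.

[2] E. Balas and C. S. Yu, On graphs with polynomially solvable maximum-weight clique problem, *Networks*, 19, 247-253, 1989.

[3] D. Bertsimas, C. Teo and R. Vohra, Nonlinear formulations and improved randomized approximation algorithms for multiway and multicut problems, MIT Sloan Working Paper 3838-95-MSA, 1995.

[4] N. Buchbinder, J. Naor and R. Schwartz, Simplex partitioning via exponential clocks and the multiway cut problem, *45th Annual ACM STOC*, 2013.

[5] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani and D. Sivakumar, On the hardness of approximating multicut and sparsest-cut, *Computational Complexity*, 15, 94-114, 2006.

[6] C. Chekuri and V. Madan, Approximating multicut and the demand graph, *28th Annual ACM-SIAM SODA*, 2017; arXiv:1607.07200.

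[7] A. Ene, J. Vondrák and Y. Wu, Local distribution and the symmetry gap: approximability of multiway partitioning problems, *24th Annual ACM-SIAM SODA*, 2013.

[8] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 251-257, 1963.

[9] N. Garg, V. V. Vazirani and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, *SIAM Journal on Computing*, 25, 235-251, 1996.

[10] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete and Computational Geometry*, 25, 569-590, 2001.

[11] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *Journal of the ACM*, 49, 616-639, 2002.

[12] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, *Discrete Mathematics*, 41, 167-172, 1982.

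[13] A. Nikabadi and P. Rzążewski, Induced packing treewidth, arXiv:2607.07595, 2026.

[14] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[15] D. Steurer and N. K. Vishnoi, Connections between unique games and multicut, *Electronic Colloquium on Computational Complexity*, TR09-125, 2009.
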